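\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lm}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\pical}{\mathcal P}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\newcommand{\deb}{\rightharpoonup}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\In}{In}

\begin{document}

\title[Almost fairest flow decompositions]{Almost fairest decompositions of a flow into paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The probability measures on paths which induce a given flow between two given measures all have the same mean path length, but they may share it very differently among the particles. We prove that one of them is optimal, up to a factor $12$ on the lengths, for all increasing convex costs at once. The factor cannot be replaced by $1$. We also show that an isoperimetric profile of the flow decides whether such measures exist, and determines the best $L^p$ norm of the length up to a factor $2p$. Both proofs first send particles to suitable intermediate positions and then apply the Dacorogna--Moser construction.
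\end{abstract}

\maketitle

\section*{Introduction}

A transport between two probability measures $\mu$ and $\nu$ can be recorded by a vector measure $v$ with $\nabla\cdot v=\mu-\nu$, which tells how much mass crosses each point and in which direction. It can also be recorded by a traffic plan $Q$, a probability measure on paths with initial law $\mu$ and final law $\nu$. A traffic plan generates a flow $v_Q$ and an intensity $i_Q$ (see \cite{CJS,BCS}). We call it an \emph{exact plan} for $v$ if $v_Q=v$ and $i_Q=|v|$, so that it reproduces the whole flow without cancellations. Smirnov's theorem \cite{Smi} provides exact plans for flows without cycles. Santambrogio \cite{San} gave a short proof of it, based on a construction of Dacorogna and Moser \cite{DM}, and deduced that the solutions of strictly monotone minimal flow problems have exact plans.

A flow which has an exact plan usually has many, because two particles that meet may exchange their futures. The mean length of the paths is always $\|v\|$, but its distribution is not determined. If $\mu$ and $\nu$ are uniform on $\{0,\dots,n-1\}$ and $\{1,\dots,n\}$, the same flow is obtained by moving every particle by one step or a single particle by $n$ steps. The first plan is better for every convex function of the length, and it is natural to call it the fairest. \emph{Is there always a fairest exact plan?}

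Taken literally, the answer is negative. Our main result (Theorem \ref{main}) is that it becomes positive if a universal factor is allowed. If $v$ has an exact plan, then it has one, $Q$, such that
\begin{equation}\label{intro}
\int\Phi\Big(\frac{L(\omega)}{12}\Big)\,dQ(\omega)\le\int\Phi(L(\omega))\,dQ'(\omega)
\end{equation}
for every exact plan $Q'$ and every nondecreasing convex $\Phi$, where $L$ is the length. In particular, a single plan minimizes all the $L^p$ norms of the length, $1\le p\le\infty$, up to the factor $12$. The dimension plays no role, $v$ may be singular and may contain cycles, and the length may be replaced by the travel time associated with any positive $|v|$-integrable weight. We do not determine the best constant, which lies between $19/18$ and $12$. It is essential that the flow be prescribed: among all traffic plans from $\mu$ to $\nu$, no such statement holds with any constant.

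One would then like to read the optimal lengths on $v$ itself. For this we introduce a concave function $I(s)$, roughly the largest amount of traffic contained in a region whose total inflow is at most $s$. Theorem \ref{profile} says that $v$ has an exact plan if and only if $I(0^+)=0$, and that in this case
\[
\|I'\|_{L^p(0,1)}\le\inf_{Q\text{ exact}}\|L\|_{L^p(Q)}\le 2p\,\|I'\|_{L^p(0,1)},\qquad 1\le p<\infty.
\]
These bounds come from a comparison of distributions whose constants are sharp. The criterion gives a precise form to the observation in \cite{San} that only certain cycles prevent a flow from being induced by a plan.

Smirnov's theorem has been extended to metric spaces \cite{PS1,PS2} and to local currents \cite{ARV}, and it has been related to superposition principles for continuity equations \cite{ST,ARS}. These works concern the existence of decompositions. Some of them produce curves of bounded length, but the laws of the endpoints are then not prescribed. On finite graphs, which are a particular case of our setting, the influence of the path decomposition on fairness is well recognized \cite{Basu,Su}, and minimizing the longest path is NP-hard \cite{CSS}. For bundles of parallel edges placed in series, our question asks for a smallest sum, in convex order, of random variables with given laws, and such a sum need not exist \cite{BJW}. Approximating all norms at once is a classical goal in combinatorial optimization, with a constant factor for some scheduling problems \cite{AERW} and logarithmic factors for general resource allocation problems \cite{GM}. To our knowledge, \eqref{intro} is new even on finite graphs.

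The proofs exploit one feature of the Dacorogna--Moser construction: the speed of the particles is the flow divided by their density. Paths are therefore short if enough particles wait wherever $|v|$ is large, and the difficulty is to bring them there. For each length scale there is a best way of doing so, but the different scales compete for the same flow, and averaging them would lose a factor equal to their number. We show by duality that all the scales can be served together (Proposition \ref{cover}). This step was suggested by the rerouting of paths in Pym's linkage theorem \cite{Pym}.

\section{Travel times for measures on curves}

\subsection{Definitions and first facts}

Throughout, $\Omega\subset\R^d$ is compact, $\mu,\nu\in\pical(\Omega)$, and $v\ne0$ is a finite vector measure on $\Omega$ with $\nabla\cdot v=\mu-\nu$. This means that $\int\nabla\psi\cdot dv=\int\psi\,d(\nu-\mu)$ for all $\psi\in C^1(\R^d)$. We write $v=\tau|v|$, with $\tau$ Borel and $|\tau|=1$, and $\|\cdot\|$ denotes the total variation norm of a measure. We also fix a Borel weight $g:\Omega\to(0,\infty)$ in $L^1(|v|)$, and set
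\[
m:=g|v|,\qquad M:=\|m\|.
\]

Let $C=\Lip([0,1];\Omega)$ with the uniform distance, let $C_s$ be the compact set of $s$-Lipschitz curves, and let $e_t(\omega)=\omega(t)$. For a Borel function $\varphi\ge0$ put $L_\varphi(\omega)=\int_0^1\varphi(\omega)|\omega'|\,dt$. The \emph{length} is $L:=L_1$ and the \emph{travel time} is $T:=L_g$. Recall that $L_\varphi$ is lower semicontinuous when $\varphi$ is continuous and positive, and that $\omega\mapsto\int_0^1X(\omega)\cdot\omega'\,dt$ is continuous on each $C_s$ when $X$ is continuous.

A \emph{plan} is a finite positive measure $P$ on $C$ with $\int L\,dP<\infty$. It goes \emph{from} $(e_0)_\#P$ \emph{to} $(e_1)_\#P$. Its intensity and its flow are defined by
\[
\int\varphi\,di_P=\int L_\varphi\,dP,\qquad \int X\cdot dv_P=\int\!\!\int_0^1X(\omega)\cdot\omega'\,dt\,dP,
\]
and do not depend on the parametrization of the curves. We say that $P$ \emph{follows} $v$, and write $P\preceq v$, if $i_P\le|v|$ and $v_P=\tau\, i_P$. An \emph{exact plan} is a plan $Q$ from $\mu$ to $\nu$ with $v_Q=v$ and $i_Q=|v|$.

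For nonnegative functions $f_1,f_2$ on two probability spaces, we write $f_1\prec f_2$ if $\int(f_1-\ell)_+\le\int(f_2-\ell)_+$ for all $\ell\ge0$. This is equivalent to $\int\Phi(f_1)\le\int\Phi(f_2)$ for all nondecreasing convex $\Phi:[0,\infty)\to\R$, since $\Phi-\Phi(0)$ is a positive superposition of the functions $(\cdot-\ell)_+$. Accordingly, we define the \emph{excess} of a plan and the optimal excess by
\[
E_P(\ell):=\int(T-\ell)_+\,dP,\qquad E(\ell):=\inf\{E_Q(\ell):Q\text{ exact}\}.
\]
If an exact plan exists, then $E$ is nonincreasing and
\begin{equation}\label{Efacts}
E(0)=M,\qquad E(\ell)\ge M-\ell,\qquad \lim_{\ell\to\infty}E(\ell)=0.
\end{equation}
For exact $Q$, replacing $g$ by another weight $\tilde g$ changes $E_Q(\ell)$ by at most $\|g-\tilde g\|_{L^1(|v|)}$.

\begin{lm}\label{follow}
A plan $P$ follows $v$ if and only if
\begin{equation}\label{dualfollow}
\int\!\!\int_0^1\big(|\omega'|-X(\omega)\cdot\omega'\big)\,dt\,dP\le\int(1-X\cdot\tau)\,d|v|
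\end{equation}
for every continuous $X$ with $|X|\le1$. In this case $P$-a.e.\ curve satisfies $\omega'=\tau(\omega)|\omega'|$ a.e., and every plan $P'\le P$ follows $v$. The relation $P\preceq v$ is preserved by increasing limits, and by weak limits of plans concentrated on a fixed $C_s$.
\end{lm}

\begin{proof}
Taking the supremum over $X$, condition \eqref{dualfollow} reads $\|i_P\|+\|v-v_P\|\le\|v\|$, which holds if $P\preceq v$. Conversely, it forces equality in
\[
\|v\|=\int\tau\cdot dv_P+\int\tau\cdot d(v-v_P)\le\|i_P\|+\|v-v_P\|.
\]
Equality for the first term gives $\omega'=\tau(\omega)|\omega'|$, hence $v_P=\tau i_P$. Equality for the second gives $|v|-i_P=|v-v_P|\ge0$. The assertion on $P'$ is now immediate. The assertions on limits hold because the inner integral in \eqref{dualfollow} is nonnegative, and lower semicontinuous on $C_s$.
\end{proof}

\begin{lm}\label{compact}
Let $Q_n$ be exact plans with $\lim_{\ell\to\infty}\limsup_n\int(L-\ell)_+\,dQ_n=0$. Then there is an exact plan $Q$ such that $E_Q(\ell)\le\limsup_nE_{Q_n}(\ell)$ for all $\ell\ge0$.
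\end{lm}

\begin{proof}
Parametrize all curves with constant speed, so that $Q_n(C\setminus C_k)\le\|v\|/k$. Along a subsequence, the restrictions of $Q_n$ to $C_k$ converge weakly to some $Q^k$, for every integer $k\geq1$. The $Q^k$ increase to a probability $Q$, and $Q_n\deb Q$. Thus $Q$ goes from $\mu$ to $\nu$, and $Q\preceq v$ by Lemma \ref{follow}. Moreover,
\[
\|v-v_{Q^k}\|\le\limsup_n\int_{\{L>k\}}L\,dQ_n\le2\limsup_n\int(L-k/2)_+\,dQ_n,
\]
which tends to $0$ as $k\to\infty$. So $Q$ is exact. The last inequality of the statement follows from lower semicontinuity if $g$ is continuous, and by approximating $g$ in $L^1(|v|)$ in general.
\end{proof}

We shall use two standard tools. The first is concatenation. If the final law of $P_1$ is the initial law of $P_2$, we may disintegrate both with respect to this common law and join their curves. We obtain a plan $P_1*P_2$ whose flow and intensity are the sums of those of $P_1$ and $P_2$, and
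\begin{equation}\label{glue}
E_{P_1*P_2}(\ell+\ell')\le E_{P_1}(\ell)+E_{P_2}(\ell').
\end{equation}
The second is the following case of the minimax theorem \cite{Fan}.

\begin{lm}\label{minimax}
Let $\K$ be a nonempty compact convex subset of a locally convex space, and let $\mathcal G$ be a convex family of real affine lower semicontinuous functions on $\K$. If $\min_\K G\le0$ for each $G\in\mathcal G$, then there is a point of $\K$ at which all $G\in\mathcal G$ are nonpositive.
\end{lm}

Finally, given levels $0=z_0\le z_1\le\dots\le z_N$, the $k$-th \emph{layer} of a number $y$ is
\begin{equation}\label{layer}
[y]_k:=\min\{(y-z_{k-1})_+,\,z_k-z_{k-1}\}.
\end{equation}
For $y\ge0$ we have $\sum_{j=1}^k[y]_j=\min\{y,z_k\}$.

\subsection{What the Dacorogna--Moser construction provides}

In place of the flow of a smooth vector field we use the superposition principle \cite[Theorem 3.4]{AC}. It states that if a weakly continuous curve $(\rho_t)_{t\in[0,1]}$ of probabilities on $\R^d$ solves $\partial_t\rho_t+\nabla\cdot(\tilde v_t\rho_t)=0$, with $\tilde v$ Borel and $\int_0^1\!\int|\tilde v_t|\,d\rho_t\,dt<\infty$, then $\rho_t=(e_t)_\#P$ for a probability $P$ concentrated on absolutely continuous solutions of $\omega'=\tilde v_t(\omega)$.

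\begin{lm}\label{DM}
Let $\alpha,\beta\in\pical(\Omega)$ with $|v|\ll\alpha+\beta$, and let $\theta:\Omega\to[0,1]$ be Borel with $\nabla\cdot(\theta v)=\alpha-\beta$. Set $\rho_t=(1-t)\alpha+t\beta$. There is a plan $P$ from $\alpha$ to $\beta$ with $v_P=\theta v$ and $i_P=\theta|v|$ such that, for every nonnegative $\zeta\in L^1(0,1)$,
\begin{equation}\label{DMest}
E_P\Big(\int_0^1\zeta(t)\,dt\Big)\le\int_0^1\big\|(m-\zeta(t)\rho_t)_+\big\|\,dt.
\end{equation}
\end{lm}

\begin{proof}
For $0<t<1$ let $\tilde v_t$ be the density of $\theta v$ with respect to $\rho_t$. Written as a quotient of densities with respect to $\alpha+\beta$, it is jointly Borel. The continuity equation holds and $\int|\tilde v_t|\,d\rho_t\le\|v\|$, so the superposition principle gives a measure $P$. Its curves stay in $\Omega$, and
\[
v_P=\int_0^1\tilde v_t\rho_t\,dt=\theta v,\qquad i_P=\int_0^1|\tilde v_t|\rho_t\,dt=\theta|v|.
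\]
For $P$-a.e.\ curve,
\[
\Big(T(\omega)-\int_0^1\zeta\Big)_+\le\int_0^1\big(g(\omega(t))\,|\tilde v_t(\omega(t))|-\zeta(t)\big)_+\,dt.
\]
Integrating and using $g|\tilde v_t|\rho_t\le m$ gives \eqref{DMest}. A constant speed reparametrization turns $P$ into a measure on $C$.
\end{proof}

\section{An almost fairest plan}

\subsection{Serving all the scales together}

By \eqref{DMest}, we should look for a measure $\rho$ such that $(m-\ell\rho)_+$ is small for large $\ell$, and which can be reached quickly from $\mu$ by following $v$.

\begin{prop}\label{cover}
Suppose that $g$ is continuous and that $v$ has an exact plan. Then there is a plan $P\preceq v$ with $(e_0)_\#P\le\mu$ such that, for all $\ell\ge0$,
\[
E_P(4\ell)\le4E(\ell),\qquad \big\|\big(m-2\ell\,(e_1)_\#P\big)_+\big\|\le2E(\ell).
\]
\end{prop}

\begin{proof}
Set $\ell_0=0$ and $\ell_k=2^{k-1}M$ for $k\ge1$. The set
\[
\Gamma_k:=\{\omega\in C:\ T(\omega)\le2\ell_k,\ \Lip(\omega)\le2\ell_k/\min g\}
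\]
is compact, and contains a reparametrization of every curve with $T\le2\ell_k$. We shall take $P=\sum_{j\ge1}P_j$ with $P_j\in\M_+(\Gamma_j)$. The idea is that a particle of $P_j$ travels for a time at most $2\ell_j$, and is then responsible for an amount $\ell_j$ of the measure $m$ at its arrival point.

\smallskip
\emph{Step 1: a problem with finitely many scales.} Fix $N\ge1$. Let $\K$ be the set of $(P_1,\dots,P_N,r)$, with $P_j\in\M_+(\Gamma_j)$ and $r\in\M_+(\Omega)$, such that
\begin{equation}\label{budget}
\sum_{j=1}^N(\ell_j-\ell_k)_+\|P_j\|+\|r\|\le E(\ell_k),\qquad k=0,\dots,N.
\end{equation}
It is nonempty, convex and weakly compact. We claim that it contains a point such that, with $P=\sum_jP_j$,
\begin{equation}\label{goal}
P\preceq v,\qquad (e_0)_\#P\le\mu,\qquad m\le r+\sum_{j=1}^N\ell_j\,(e_1)_\#P_j.
\end{equation}

Take continuous functions $u,f\ge0$, a number $\lambda\ge0$ and a continuous vector field $X$ with $|X|\le\lambda$. Put $\kappa(x,\xi)=\lambda|\xi|-X(x)\cdot\xi\ge0$ and
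\[
c(\omega)=u(\omega(0))+\int_0^1\kappa(\omega,\omega')\,dt,\qquad R=\int u\,d\mu+\int\kappa(x,\tau)\,d|v|.
\]
We think of $c$ as a toll, and of $R$ as the revenue it raises from the whole flow. The functions
\[
G=\int f\,dm-R-\int f\,dr-\sum_{j=1}^N\int\big(\ell_jf(\omega(1))-c(\omega)\big)\,dP_j
\]
form a convex family of affine lower semicontinuous functions on $\K$. By Lemma \ref{follow}, a point at which they are all nonpositive satisfies \eqref{goal}. By Lemma \ref{minimax}, it suffices to fix $u,f,\lambda,X$ and prove $\min_\K G\le0$.

Let $A_j=\max_{\Gamma_j}(\ell_jf\circ e_1-c)$. Minimizing $G$ amounts to maximizing the quantity $\sum_jA_j\|P_j\|+(\max f)\|r\|$ under \eqref{budget}. This is a feasible and bounded linear program in the $N+1$ masses. Its dual provides numbers $a_0,\dots,a_N\ge0$ such that
\begin{equation}\label{LP}
A_j\le\sum_{k=0}^Na_k(\ell_j-\ell_k)_+,\qquad \max f\le\sum_{k=0}^Na_k,
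\end{equation}
and such that the value of the program is $\sum_ka_kE(\ell_k)$. We must therefore prove
\begin{equation}\label{toprove}
\int f\,dm\le R+\sum_{k=0}^Na_kE(\ell_k).
\end{equation}

\smallskip
\emph{Step 2: one region for each scale.} Put $b_k=\sum_{j\le k}a_j$ and $z_k=\sum_{j\le k}a_j\ell_j$, and use the levels $z_k$ in \eqref{layer}. For $0\le k\le N$ define
\[
D_k(x)=\min\{c(\omega):\omega\in\Gamma_k,\ \omega(1)=x\},\qquad S_k=\{D_k\le z_k\}.
\]
The sets $S_k=e_1(\Gamma_k\cap\{c\le z_k\})$ are compact and increase with $k$. Hence the sets $U_k=S_k\setminus S_{k-1}$, $1\le k\le N$, are disjoint. For $k\ge1$ let
\[
c_k(\omega)=[u(\omega(0))]_k+\int_0^1\mathbf 1_{U_k}(\omega)\,\kappa(\omega,\omega')\,dt.
\]
We claim that
\begin{equation}\label{key}
T(\omega)\le\ell_k\quad\Longrightarrow\quad[D_k(\omega(1))]_k\le c_k(\omega).
\end{equation}

If $\omega$ meets $S_{k-1}$, let $\sigma$ be the last time at which it does, and put $y_0=z_{k-1}$. Otherwise put $\sigma=0$ and $y_0=u(\omega(0))$. In both cases
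\[
D_{k-1}(\omega(\sigma))\le y_0,\qquad [y_0]_k\le[u(\omega(0))]_k,\qquad \omega(t)\notin S_{k-1}\ \text{ for }t>\sigma.
\]
For $t\ge\sigma$ set $y(t)=y_0+\int_\sigma^t\kappa(\omega,\omega')$. Take an optimal curve for $D_{k-1}(\omega(\sigma))$ and continue it along $\omega|_{[\sigma,t]}$. The resulting travel time is at most $2\ell_{k-1}+\ell_k\le2\ell_k$, so $D_k(\omega(t))\le y(t)$. It follows that $\omega(t)\in U_k$ whenever $t>\sigma$ and $y(t)\le z_k$. Therefore
\[
[D_k(\omega(1))]_k\le[y(1)]_k\le[y_0]_k+\int_\sigma^1\mathbf 1_{\{y(t)\le z_k\}}\,y'(t)\,dt\le c_k(\omega),
\]
which proves \eqref{key}.

\smallskip
\emph{Step 3: proof of \eqref{toprove}.} For $1\le k\le N$ let $f_k=\min\{(f-b_{k-1})_+,a_k\}$. The second inequality in \eqref{LP} gives $f\le a_0+\sum_{k\ge1}f_k$. The first gives $\ell_kf-D_k\le b_{k-1}\ell_k-z_{k-1}$, and since $z_k-z_{k-1}=a_k\ell_k$ we obtain
\[
\ell_kf_k\le[D_k]_k.
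\]

Let $\omega$ be any curve. Applying \eqref{key} to its initial arcs shows that $f_k(\omega(t))\le c_k(\omega)/\ell_k$ as long as the elapsed travel time is at most $\ell_k$. Afterwards we use $f_k\le a_k$. Thus
\[
L_{f_kg}(\omega)\le c_k(\omega)+a_k(T(\omega)-\ell_k)_+.
\]
Integrate this with respect to an exact plan. The integrals of the first two terms do not depend on the plan, so we may take the infimum over exact plans separately for each $k$:
\[
\int f_k\,dm\le\int[u]_k\,d\mu+\int_{U_k}\kappa(x,\tau)\,d|v|+a_kE(\ell_k).
\]
Now sum over $k$. Since $\sum_k[u]_k\le u$, the $U_k$ are disjoint and $E(\ell_0)=M$, we get \eqref{toprove}.

\smallskip
\emph{Step 4: infinitely many scales.} For each $N$ let $(P_1^N,\dots,P_N^N,r^N)$ satisfy \eqref{budget} and \eqref{goal}. Along a subsequence, $P_j^N\deb P_j$ on $\Gamma_j$ for every $j$. Put $P=\sum_{j\ge1}P_j$. Passing to the limit in finite partial sums and using Lemma \ref{follow}, we get $P\preceq v$, $(e_0)_\#P\le\mu$ and
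\begin{equation}\label{budget2}
\sum_{j\ge1}(\ell_j-\ell_k)_+\|P_j\|\le E(\ell_k)\qquad\text{for all }k\ge0.
\end{equation}
Since $\ell_j\le2(\ell_j-\ell_k)$ for $j>k$, \eqref{budget} also gives $\|r^N\|+\sum_{k<j\le N}\ell_j\|P_j^N\|\le2E(\ell_k)$ for $N\ge k$. This bound tends to $0$ as $k\to\infty$, and hence
\begin{equation}\label{covered}
m\le\sum_{j\ge1}\ell_j\,(e_1)_\#P_j.
\end{equation}

Let $B(\ell)=\sum_j(\ell_j-2\ell)_+\|P_j\|$. If $\ell\ge M/2$, some $\ell_k$ lies in $[\ell,2\ell]$, and \eqref{budget2} gives $B(\ell)\le E(\ell_k)\le E(\ell)$. If $\ell<M/2$, then $B(\ell)\le M\le2E(\ell)$ by \eqref{Efacts}. So $B\le2E$ in all cases. Finally, $E_P(4\ell)\le2B(\ell)$ because $T\le2\ell_j$ on $\Gamma_j$, and $\|(m-2\ell(e_1)_\#P)_+\|\le B(\ell)$ by \eqref{covered}.
\end{proof}

\subsection{The main result}

\begin{teo}\label{main}
If $v$ has an exact plan, then it has an exact plan $Q$ such that
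\begin{equation}\label{twelve}
E_Q(12\ell)\le12E(\ell)\qquad\text{for all }\ell\ge0.
\end{equation}
Equivalently, $\int\Phi(T/12)\,dQ\le\int\Phi(T)\,dQ'$ for every exact plan $Q'$ and every nondecreasing convex $\Phi$. In particular, $\|T\|_{L^p(Q)}\le12\,\|T\|_{L^p(Q')}$ for all $1\le p\le\infty$.
\end{teo}

\begin{proof}
Assume first that $g$ is continuous. Let $P^-$ be given by Proposition \ref{cover}, and put $\rho^-=(e_1)_\#P^-$. The flow $-v$ from $\nu$ to $\mu$ has the same function $E$. Applying the proposition to it and reversing time, we obtain $P^+\preceq v$ with $(e_1)_\#P^+\le\nu$, which satisfies the same estimates with $\rho^+=(e_0)_\#P^+$.

Set $\rho=\frac12\min\{\rho^-,\rho^+\}$. Then
\begin{equation}\label{reservoir}
\|(m-4\ell\rho)_+\|\le\|(m-2\ell\rho^-)_+\|+\|(m-2\ell\rho^+)_+\|\le4E(\ell).
\end{equation}
Letting $\ell\to\infty$ shows that $m\ll\rho$, and so $|v|\ll\rho$. The plans
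\[
\hat P^-=\Big(\frac{d\rho}{d\rho^-}\circ e_1\Big)P^-,\qquad \hat P^+=\Big(\frac{d\rho}{d\rho^+}\circ e_0\Big)P^+
\]
end and start at $\rho$, respectively. Since $\hat P^\pm\le\frac12P^\pm$, there is $\theta:\Omega\to[0,1]$ such that
\[
i_{\hat P^-}+\theta|v|+i_{\hat P^+}=|v|,\qquad v_{\hat P^-}+\theta v+v_{\hat P^+}=v.
\]
The measures $\mu'=\mu-(e_0)_\#\hat P^-$ and $\nu'=\nu-(e_1)_\#\hat P^+$ are nonnegative, and $\nabla\cdot(\theta v)=\mu'-\nu'$.

Apply Lemma \ref{DM} to $\theta$ and the probabilities $\alpha=\mu'+\rho$ and $\beta=\nu'+\rho$, and call the resulting plan $Q^0$. Here $\rho_t\ge\rho$, so the choice $\zeta\equiv4\ell$ and \eqref{reservoir} give $E_{Q^0}(4\ell)\le4E(\ell)$. Adding to $\hat P^-$ constant curves distributed as $\mu'$ gives a plan $Q^-$ from $\mu$ to $\alpha$. In the same way, $\hat P^+$ and $\nu'$ give a plan $Q^+$ from $\beta$ to $\nu$. Both satisfy $E_{Q^\pm}(4\ell)\le4E(\ell)$. The plan $Q=Q^-*Q^0*Q^+$ is exact, and \eqref{twelve} follows from \eqref{glue}.

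For general $g$, take continuous weights $g_n>0$ with $\delta_n:=\|g_n-g\|_{L^1(|v|)}\to0$, and let $Q_n$ be the corresponding plans. For the weight $g$ they satisfy
\[
E_{Q_n}(12\ell)\le12E(\ell)+13\delta_n.
\]
For $\eta>0$ we have $1\le g/\eta+\mathbf 1_{\{g<\eta\}}$, whence
\[
\limsup_n\int\Big(L-\frac{12\ell}\eta\Big)_+dQ_n\le\frac{12E(\ell)}\eta+|v|(\{g<\eta\}).
\]
Letting $\ell\to\infty$ and then $\eta\to0$ shows that Lemma \ref{compact} applies. It provides the required plan.
\end{proof}

\begin{rem}
The constant $12$ cannot be replaced by any $\gamma<19/18$. We adapt a classical example from scheduling on identical machines (see \cite{AAWY} for that problem). Take $g=1$, $\mu=\nu=\delta_0$, and three oriented loops meeting only at $0$, of lengths $6,9,13$ and with fluxes $1,\frac23,\frac13$. Listing the loops travelled by three equally likely curves, two exact plans are
\[
(13),\ (9,9),\ (6,6,6)\qquad\text{and}\qquad(13,6),\ (9,6),\ (9,6).
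\]
They show that $E(18)=0$ and $E(15)\le\frac43$.

Suppose that $Q$ is exact and $E_Q(\gamma\ell)\le\gamma E(\ell)$ for all $\ell$. Then $T\le18\gamma<19$ a.e., so a curve which uses the longest loop does nothing else. Such curves have mass $\frac13$, and the remaining ones have mean length $18$. Hence $\frac23(18-15\gamma)\le E_Q(15\gamma)\le\frac43\gamma$. This gives $\gamma\ge18/17$, a contradiction.
\end{rem}

\begin{rem}
No constant works for the class of all plans from $\mu$ to $\nu$. In the unit disk, take the points $x_j$ of the unit circle with angles $2\pi j/(n^2+n)$, $0\le j\le n^2$. Let $\mu$ be uniform on those with $j<n^2$, and $\nu$ on those with $j>0$. Moving each $x_j$ to $x_{j+1}$ gives maximal length $O(n^{-2})$. Moving only $x_0$ to $x_{n^2}$ gives mean length $O(n^{-3})$. But for large $n$ a plan with maximal length $O(n^{-2})$ can join $x_j$ to $x_k$ only if $|k-j|=O(1)$. As the mean of $k-j$ is $1$, its mean length is at least of order $n^{-2}$.
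\end{rem}

\section{Reading the travel times on the flow}

\subsection{The profile}

We no longer assume that an exact plan exists. The \emph{inflow} of a function $\phi\in C^1(\R^d)$, nonnegative on $\Omega$, is
\[
\In(\phi):=\int\phi\,d\mu+\int(\nabla\phi\cdot\tau)_+\,d|v|
=\frac12\int\phi\,d(\mu+\nu)+\frac12\int|\nabla\phi\cdot\tau|\,d|v|.
\]
When $\phi$ approximates the indicator of a region, it counts the mass which starts in this region or enters it. Since $\max_t\phi(\omega(t))\le\phi(\omega(0))+\int_0^1(\nabla\phi(\omega)\cdot\omega')_+\,dt$, we have
\begin{equation}\label{maxin}
\int\max_t\phi(\omega(t))\,dP\le\In(\phi)\qquad\text{if }P\preceq v\text{ and }(e_0)_\#P\le\mu.
\end{equation}
The \emph{profile} of the flow is
\[
I(s):=\sup\Big\{\int\phi\,dm:\ \phi\in C^1(\R^d;[0,1]),\ \In(\phi)\le s\Big\},\qquad s>0.
\]
It is concave, nondecreasing, and equal to $M$ for $s\ge1$. We denote by $I'$ its right derivative, and for $\ell\ge0$ we put
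\begin{equation}\label{J}
J(\ell):=\sup_{\phi\in C^1(\R^d;[0,1])}\Big(\int\phi\,dm-\ell\In(\phi)\Big)=I(0^+)+\int_0^1(I'(s)-\ell)_+\,ds.
\end{equation}
Both expressions equal $\sup_{s>0}(I(s)-\ell s)$.

The next lemma is a continuous counterpart of Megiddo's lexicographically optimal flows \cite{Meg}.

\begin{lm}\label{way}
There are $\rho\in\pical(\Omega)$ and a Borel function $\theta:\Omega\to[0,1]$ such that $\nabla\cdot(\theta v)=\mu-\rho$ and $\|(m-\ell\rho)_+\|\le J(\ell)$ for all $\ell\ge0$.
\end{lm}

\begin{proof}
The case $\ell=0$ is automatic. We apply Lemma \ref{minimax} on the weak-$*$ compact set of pairs $(\theta,\rho)\in L^\infty(|v|;[0,1])\times\pical(\Omega)$, to the functions
\[
G=\int\psi\,d(\rho-\mu)-\int\theta\,\nabla\psi\cdot dv+\sum_{k=1}^Na_k\Big(\int\phi_k\,d(m-\ell_k\rho)-J(\ell_k)\Big).
\]
Here $\psi\in C^1(\R^d)$, $N\ge0$, $a_k>0$, $0<\ell_1\le\dots\le\ell_N$ and $\phi_k\in C(\Omega;[0,1])$ are arbitrary. A pair at which all these functions are nonpositive is as required.

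Fix $G$. Adding a constant to $\psi$ does not change it, so we may assume that $\min_\Omega(\psi-\sum_ka_k\ell_k\phi_k)=0$. Then $\psi\ge0$ on $\Omega$, and
\[
\min G=\sum_ka_k\Big(\int\phi_k\,dm-J(\ell_k)\Big)-\In(\psi).
\]
Use the levels $z_k=\sum_{j\le k}a_j\ell_j$ in \eqref{layer}. On $\Omega$ we have
\[
\sum_{j\le k}a_j\ell_j\phi_j\le\min\{\psi,z_k\}=\sum_{j\le k}[\psi]_j\qquad\text{for every }k.
\]
As $1/\ell_k$ is nonincreasing, summation by parts gives $\sum_ka_k\phi_k\le\sum_k[\psi]_k/\ell_k$.

The functions $\psi_k=\frac1\ve\int_0^\ve[\psi+y]_k\,dy$ are $C^1$, with $[\psi]_k\le\psi_k\le a_k\ell_k$ and $\sum_k\psi_k\le\psi+\ve$ on $\Omega$. Moreover $\nabla\psi_k=\chi_k\nabla\psi$, where $\chi_k\ge0$ and $\sum_k\chi_k\le1$. Thus $\sum_k\In(\psi_k)\le\In(\psi)+\ve$. Testing \eqref{J} with $\psi_k/(a_k\ell_k)$, we find
\[
\sum_ka_k\int\phi_k\,dm\le\sum_k\frac1{\ell_k}\int\psi_k\,dm\le\sum_ka_kJ(\ell_k)+\In(\psi)+\ve.
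\]
Letting $\ve\to0$ gives $\min G\le0$.
\end{proof}

In the following statement, $I'$ and $H$ are regarded as functions on $(0,1)$ with the Lebesgue measure. The upper bound uses the inequality $\rho_t\ge t\rho$ along a linear interpolation, as in Peyre's comparison between $W_2$ and $\dot H^{-1}$ \cite{Pey}.

\begin{teo}\label{profile}
The flow $v$ has an exact plan if and only if $I(0^+)=0$. In this case $I'\prec T$ under every exact plan, and there is an exact plan under which
\begin{equation}\label{hardy}
T\prec2H,\qquad\text{where }H(s):=\int_s^1I'(r)\,\frac{dr}r.
\end{equation}
Consequently, for $1\le p<\infty$,
\[
\|I'\|_{L^p(0,1)}\le\inf_{Q\text{ exact}}\|T\|_{L^p(Q)}\le2p\,\|I'\|_{L^p(0,1)}.
\]
\end{teo}

\begin{proof}
For $0\le\phi\le1$ and any curve, $L_{\phi g}(\omega)\le\ell\max_t\phi(\omega(t))+(T(\omega)-\ell)_+$. If $Q$ is exact, integrating and using \eqref{maxin} gives $J(\ell)\le E_Q(\ell)$. By \eqref{J}, letting $\ell\to\infty$ yields $I(0^+)=0$, and then $I'\prec T$.

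Conversely, suppose that $I(0^+)=0$, and take $\rho,\theta$ from Lemma \ref{way}. Since $J(\ell)\to0$ as $\ell\to\infty$, we have $|v|\ll\rho$. Lemma \ref{DM} gives a plan $P_1$ from $\mu$ to $\rho$ associated with $\theta$, and a plan $P_2$ from $\rho$ to $\nu$ associated with $1-\theta$. The plan $Q=P_1*P_2$ is exact.

Since $I'=0$ on $[1,\infty)$, a change of variables gives
\begin{equation}\label{Hform}
H(s)=\int_0^1I'(s/t)\,\frac{dt}t,\qquad 0<s\le1.
\end{equation}
Fix $s$ and use \eqref{DMest} for $P_1$, with $\zeta(t)=I'(s/t)/t$. As $\rho_t\ge t\rho$ and $I'$ is nonincreasing,
\begin{align*}
E_{P_1}(H(s))&\le\int_0^1J\big(I'(s/t)\big)\,dt=\int_0^1\!\!\int_0^s\frac{I'(r/t)-I'(s/t)}t\,dr\,dt\\
&=\int_0^s\big(H(r)-H(s)\big)\,dr=\int_0^1\big(H(r)-H(s)\big)_+\,dr.
\end{align*}
The same bound holds for $P_2$, using $\zeta(1-t)$. The function $H$ is continuous, with $H(1)=0$, and $H(0^+)=\infty$ because $M>0$. So it takes every value in $[0,\infty)$, and \eqref{hardy} follows from \eqref{glue}. Finally, Minkowski's inequality in \eqref{Hform} gives Hardy's inequality $\|H\|_{L^p}\le p\|I'\|_{L^p}$.
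\end{proof}

\begin{rem}
The condition $I(0^+)=0$ says that a sequence $0\le\phi_n\le1$ with $\In(\phi_n)\to0$ tends to $0$ in $|v|$-measure. It is an analogue of the weak Poincar\'e inequalities of \cite{RW}, and it plays the role of connectedness in Euler's theorem on graphs.

For instance, let $v_0(x)=x^\perp$ on the planar annulus $\{1\le|x|\le2\}$. If $\mu=\nu$ is a Dirac mass in the annulus, radial test functions show that $v_0$ has no exact plan. Now add to $v_0$ a unit flow along the segment from $(\frac12,0)$ to $(3,0)$, and let $\mu$ and $\nu$ be the Dirac masses at its ends. On the segment we have $\phi\le\In(\phi)$, and integrating along the circles gives $I(s)=O(s)$ for $g=1$. Hence an exact plan exists, although all the cycles lie away from the supports of $\mu$ and $\nu$.
\end{rem}

\subsection{Sharpness}

The bound $I'\prec T$ is an equality for a single segment. For the upper bound, consider a flow which satisfies the Cheeger inequality
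\begin{equation}\label{cheeger}
\int\phi\,dm\le K\In(\phi)\qquad\text{for all }\phi\in C^1(\R^d;[0,1]).
\end{equation}
Then $I'\le K$ and $H(s)\le K\log(1/s)$, so \eqref{hardy} gives an exact plan with $E_Q(\ell)\le2K\exp(-\ell/(2K))$. The following example shows that this exponential rate is optimal. It also shows that a bounded $I'$ does not guarantee bounded travel times, so Theorem \ref{main} cannot be obtained by comparison with the profile.

\begin{prop}
The factor $2$ in \eqref{hardy} cannot be replaced by a smaller universal constant.
\end{prop}

\begin{proof}
Fix $q\in(0,1)$, an integer $W\ge1$ and $\delta>0$. On the curve $t\mapsto(t,t^2,t^3)$, $0<t\le1$, choose distinct points $x_n,y_n,w_n$ ($n\ge0$) tending to the origin. Distinct segments joining these points meet only at their endpoints. Consider the polygonal paths
\[
\omega_n:\quad x_0\to x_1\to\dots\to x_n\to w_{n+W}\to w_n\to y_n\to y_{n-1}\to\dots\to y_0.
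\]
Let $Q_0$ give mass $\pi_n=(1-q)q^n$ to $\omega_n$, and let $v=v_{Q_0}$. Then $Q_0$ is exact, with $\mu$ and $\nu$ the Dirac masses at $x_0$ and $y_0$. The edges $x_{n-1}\to x_n$ and $y_n\to y_{n-1}$ have flux $q^n$, and we call them \emph{slow} if $n>W$. Choose $g$ constant on each open edge, so that slow edges take time $1$ and all others take time $\delta$.

Under any exact plan $Q$, almost every curve follows a finite directed path from $x_0$ to $y_0$ in this acyclic network. A proportion $q^n$ of the curves use the edge $y_n\to y_{n-1}$. For $n>2W$ these must have visited $x_{n-W}$, so they contain at least $(n-2W)+(n-W)$ slow edges. Hence
\begin{equation}\label{lowtail}
E_Q(2n-3W-1)\ge q^n\qquad\text{for }n>2W.
\end{equation}

To check \eqref{cheeger}, define a plan $P$ as follows. For each $n\ge1$, send a mass $(1-q^W)\pi_n$ along $x_0\to\dots\to x_n$, and a mass $q^W\pi_n=\pi_{n+W}$ along
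\[
x_0\to\dots\to x_n\to w_{n+W}\to y_{n+W}\to y_{n+W-1}.
\]
In both cases, stop at a uniformly distributed point of the last edge. No flux is exceeded, so $P\preceq v$, and $(e_0)_\#P\le\mu$. On the slow edges, $(e_1)_\#P\ge(1-q)(1-q^W)\,m$. Moreover, each $\omega_n$ contains at most $2W+3$ edges which are not slow. Applying \eqref{maxin} to $P$ for the slow edges, and to $Q_0$ for the others, we obtain \eqref{cheeger} with
\[
K=\frac1{(1-q)(1-q^W)}+(2W+3)\delta.
\]

If $T\prec\gamma H$ under an exact plan $Q$, then $E_Q(\ell)\le\gamma K\exp(-\ell/(\gamma K))$. Comparing with \eqref{lowtail} as $n\to\infty$ gives $\gamma\ge2/(K\log(1/q))$. Letting $\delta\to0$, then $W\to\infty$, and then $q\to1$, this lower bound tends to $2$.
\end{proof}

\section{Application to optimal flows}

We finally return to the minimal flow problems of \cite{San}. Even when the optimal flow is unique, the optimal traffic plan in general is not, and our results give a way of selecting one.

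\begin{teo}
Let $F:\M_+(\Omega)\to\R\cup\{+\infty\}$ be increasing, and strictly increasing where it is finite. Suppose that
\[
\min\{F(|w|):\ \nabla\cdot w=\mu-\nu\}
\]
is finite and has a unique solution $v\ne0$, and let $g>0$ belong to $L^1(|v|)$. Then, among the plans from $\mu$ to $\nu$ which minimize $F(i_Q)$, there is one, $Q$, such that
\[
\int\Phi(T/12)\,dQ\le\int\Phi(T)\,dQ'
\]
for every other minimizer $Q'$ and every nondecreasing convex $\Phi$. For $1\le p<\infty$, this plan satisfies $T\in L^p(Q)$ if and only if $I'\in L^p(0,1)$.
\end{teo}

\begin{proof}
By \cite[Proposition 1.3]{San}, there is a plan $Q_0$ from $\mu$ to $\nu$ with $|v_{Q_0}|\le i_{Q_0}\le|v|$. Monotonicity and uniqueness give $v_{Q_0}=v$, so $Q_0$ is exact. Every plan $Q'$ from $\mu$ to $\nu$ satisfies $F(i_{Q'})\ge F(|v_{Q'}|)\ge F(|v|)$, with equality throughout if and only if $v_{Q'}=v$ and $i_{Q'}=|v|$. The minimizers are therefore the exact plans of $v$, and Theorems \ref{main} and \ref{profile} apply.
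\end{proof}

A typical case is congested traffic, with $F(i)=\int(i+i^q)\,dx$ and $q>1$. If $\mu\ne\nu$ and the minimum is finite, strict convexity gives a unique optimal flow, and $g=1+|v|^{q-1}$ is the time actually spent per unit length. All optimal plans then produce the same congestion and the same mean travel time. One of them shares this time among the travellers, up to the factor $12$, as evenly as any other does, whichever increasing convex cost is used to compare them.

\end{document}
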